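# Rank-weighted averaging and the curse of dimensionality in one-shot optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-shot black box optimization asks for the minimizer of a function from a single batch of $\lambda$ evaluations. The known rates for averaging the best samples of a smooth function require $\lambda$ to be exponential in the dimension $d$. We determine what averaging can do with a polynomial budget. When the samples are weighted by Hermite polynomials of their normal scores, $O(d^k)$ ranked samples reveal $k$ derivatives of a curve that joins the sampling center to the optimum. For strongly convex functions with dimension-free bounds on their derivatives, this gives a dichotomy. If the class is quasi-analytic, rank-weighted averages reach any fixed accuracy with polynomially many samples. Otherwise every one-shot algorithm needs exponentially many, even with exact function values. For analytic classes, accuracy $\varepsilon$ costs $d^{\Theta(\log(1/\varepsilon))}$ samples as $d\to\infty$, with ranks or with values. On convex quadratics and for $d^k\ll\lambda\ll d^{k+1}$, the best weighted average has asymptotically the regret of $k$ steps of conjugate gradient. Monotone weights never get past the first step.

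## 1 Introduction

A one-shot optimizer evaluates $\lambda$ points in parallel and then recommends a point. Averaging strategies sort the samples so that $f(X_{(1)})\le\dots\le f(X_{(\lambda)})$ and recommend a weighted sum $\sum_i w_iX_{(i)}$. This is also the operation that an evolution strategy performs in each generation.

Meunier, Legheraba, Chevaleyre and Teytaud [1] proved that the mean of the $\mu$ best samples has regret $O(\lambda^{-4/(d+2)})$ on $C^3$ functions with a unique nondegenerate optimum, against $\lambda^{-2/d}$ for the best sample. They asked whether rank-dependent weights or more smoothness give better rates. Both of their rates suffer from the curse of dimensionality. For $d=1000$ and $\lambda=10^5$, a setting of their experiments, $\lambda^{-4/(d+2)}$ exceeds $0.95$.

We show that weights and smoothness together can remove the curse, and we find exactly how much smoothness is needed.

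- **What averaging computes (Theorem 1).** Let $\gamma(r)$ minimize $f$ in the ball of radius $r$ around the sampling center. Explicit weights estimate $\gamma'(0),\dots,\gamma^{(k)}(0)$ with squared error $O(d\lambda^{-1/k})$.
- **When the curse can be avoided (Theorem 2).** A polynomial budget suffices for every fixed accuracy if and only if the smoothness class is quasi-analytic. Whenever some one-shot algorithm achieves this, rank-weighted averages do.
- **The best possible weights (Theorems 3 and 4).** On quadratics, each factor $d$ in the population size is worth exactly one step of conjugate gradient. Every step after the first requires weights that are not monotone in the rank.

### 1.1 Related work

#### 1.1.1 Averaging the best samples

The rate $1/\lambda$ on the sphere function is due to [2], and [1] treats asymmetric level sets. Both papers fix $d$ and let $\lambda$ grow until the selected points surround the optimum. In our regime no sample comes near the optimum. The effect of rescaling on the best sample in high dimension is studied in [3].

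#### 1.1.2 Choosing the weights

Arnold [4] showed that expected normal order statistics are the optimal weights on the infinite-dimensional sphere. Akimoto, Auger and Hansen [5] extended this to the limiting quality gain on convex quadratics. They take the weights to be monotone, and find optimal weights that do not depend on the Hessian. In these analyses, and in recent ones such as [6], a generation acts as one noisy gradient step. Arnold's weights are the case $k=1$ of ours.

#### 1.1.3 Smoothness in high dimension

With exact values, Taylor expansions give tractability results for integration and approximation of very smooth functions [7, 8]. Our upper bounds use only ranks, and build no model of $f$. Our exponential lower bound hides a perturbation in a random direction, as is usual in parallel optimization [9]. Error curves that drop at each power $d^k$ are known in kernel regression [10].

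#### 1.1.4 Tools from elsewhere

The expansion (2) below is the iterated Gaussian integration by parts of Nourdin and Peccati [11], and Lemma 2 is a Cornish–Fisher construction [12]. The mean of a sample given its response is the inverse regression curve of [13]. Averages weighted by $e^{-f/\delta}$ are known to approximate proximal points [14]. We also use the Denjoy–Carleman theorem [15] and Smolyak's argument on linear recovery [16].

### 1.2 Outline

Section 2 defines the functions and the weights, and Section 3 proves the technical lemmas. Section 4 gives lower bounds for all one-shot algorithms. Section 5 proves the rates for averaging and the dichotomy. Section 6 finds the best regret of weighted averaging on quadratics.

## 2 Beyond fixed dimension

Let $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $B(a,r)$ for closed balls and $\mathcal B=B(0,6)$ for the domain. The norm $\|\nabla^nf(x)\|$ is the supremum of this $n$-linear form over unit vectors. We fix a number $L\ge2$ and a sequence $1\le b_0\le b_1\le\cdots$, both independent of $d$.

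**Assumption 1.** *The function $f:\mathcal B\to\mathbb R$ is smooth, its minimizer satisfies $\|x^\star\|\le1$, and on $\mathcal B$*
$$\nabla^2f\succeq I,\qquad \|\nabla^{j+2}f\|\le L\,j!\,b_j^{\,j}\quad\text{for all }j\ge0 .$$

Let $\mathcal F_d$ be this class. We call it *analytic* if $(b_j)$ is bounded, and *quasi-analytic* if $\sum_{j\ge1}1/(jb_j)=\infty$. The regret $f(x)-f(x^\star)$ lies between $\frac12\|x-x^\star\|^2$ and $\frac L2\|x-x^\star\|^2$, so we measure accuracy by squared distance.

**Remark 1 (Which functions are covered?).** Analytic examples include quadratics of bounded condition number and the regularized logistic loss $\frac12\|x\|^2+\frac1n\sum_i\log(1+e^{-v_i\cdot x})$ with $\|v_i\|\le1$. No symmetry or low-dimensional structure is required. The sequence $b_j=\log(e+j)$ is quasi-analytic, while $b_j=(1+j)^s$ with $s>0$ is not. Our upper bounds also hold for every strictly increasing transformation of $f$.

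**Definition 1.** *A one-shot algorithm chooses $\lambda$ points of $\mathcal B$, possibly at random, observes the values of $f$ there, and returns a point $\hat x$. Let $\Lambda(\varepsilon,d)$ be the least $\lambda$ for which some such algorithm has $\mathbb E\|\hat x-x^\star\|^2\le\varepsilon$ for all $f\in\mathcal F_d$. Define $\Lambda_{\rm rank}(\varepsilon,d)$ in the same way for algorithms that observe only the ranking.*

Clearly $\Lambda\le\Lambda_{\rm rank}$.

**Definition 2.** *A center $a$ is admissible if $\|a\|\le2$ and $\rho_a:=\|x^\star-a\|\ge1/4$. Its path is*
$$\gamma_a(r)=\operatorname*{arg\,min}_{x\in B(a,r)}f(x),\qquad 0\le r\le\rho_a .$$

The path starts at $a$ and ends at $x^\star$, and $\rho_a\le3$.

We sample $X_i=a+\sigma G_i$, with $G_1,\dots,G_\lambda$ independent standard Gaussian vectors. Samples that fall outside $\mathcal B$ may be inserted anywhere in the ranking. The *normal score* $z_i$ is the expectation of the $i$-th largest of $\lambda$ independent standard normal variables. The Hermite polynomials are given by $\mathrm{He}_0=1$ and $\mathrm{He}_{j+1}(z)=z\,\mathrm{He}_j(z)-\mathrm{He}_j'(z)$. We study the *Hermite averages*
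$$A_j=\frac1{\lambda\sigma^j}\sum_{i=1}^\lambda \mathrm{He}_j(z_i)\,(X_{(i)}-a).\tag{1}$$
The intuition is that the sample of rank $i$ is centered near $\gamma_a(\sigma z_i)$, with the path continued to small negative radii. Integrating against $\mathrm{He}_j$ then extracts a $j$-th derivative.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ may depend on $L$, on $(b_j)$, and on the degrees and orders of derivatives or moments involved. **They never depend on $d$, $\lambda$, $\sigma$, $a$ or $f$.**

## 3 Technical lemmas

The first three lemmas concern Gaussian samples and the last two concern the path. Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^d$, and assume
$$\eta:=\sigma\sqrt d\le1 .$$
Note that $\sigma\le\eta$. A function $\phi:\mathbb R^d\to\mathbb R$, which may depend on all parameters, is called *tame* if $\phi(0)=O(1)$ and $\sup\|\nabla^n\phi\|=O(1)$ for each $n\ge1$. We fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

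Given a tame function $h$, we set $W=h(\sigma G)/\sigma$ and
$$T_\sigma\phi(x)=\nabla h(x)\cdot\int_0^1\mathbb E\,\nabla\phi\big(sx+\sqrt{1-s^2}\,\sigma G'\big)\,ds,\qquad t_n(\phi)=\mathbb E\,(T_\sigma^n\phi)(\sigma G).$$
We denote by $x(t)$ the solution of $x=t\nabla h(x)$ for $t$ near $0$.

**Lemma 1 (Dimension-free expansion).** *Let $\phi$ be tame. Then $T^n_\sigma\phi$ is tame, and it is uniformly $O(1)$ if $n\ge1$. For smooth $\psi$ with polynomially bounded derivatives and $N\ge1$,*
$$\mathbb E[\phi(\sigma G)\psi(W)]=\sum_{n<N}\sigma^nt_n(\phi)\,\mathbb E\psi^{(n)}(W)+\sigma^N\,\mathbb E\big[(T_\sigma^N\phi)(\sigma G)\,\psi^{(N)}(W)\big].\tag{2}$$
*Moreover,*
$$t_n(\phi)=\frac1{n!}(\phi\circ x)^{(n)}(0)+O(\eta).\tag{3}$$

*Proof.* Differentiate $T_\sigma\phi$ along $n\ge0$ unit vectors. Leibniz's rule gives $2^n$ inner products, each bounded by $\sup\|\nabla^{i+1}h\|\,\sup\|\nabla^{n-i+1}\phi\|$ for some $i$. This proves the first claim, for $T_0$ as well.

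We use the Gaussian covariance identity
$$\operatorname{Cov}(F_1(G),F_2(G))=\int_0^1\mathbb E\big[\nabla F_1(sG+\sqrt{1-s^2}G')\cdot\nabla F_2(G)\big]ds .$$
With $F_1(G)=\phi(\sigma G)$ and $F_2(G)=\psi(W)$, it is (2) for $N=1$. Applying this case repeatedly to the remainder gives (2).

Since $\mathbb E\|\sigma G'\|\le\eta$, the same Leibniz bound with one more derivative of $\phi$ shows that $\eta^{-1}(T_\sigma-T_0)\phi$ is tame. By telescoping, so is $\eta^{-1}(T_\sigma^n-T_0^n)\phi$. Tame functions are $O(1)$-Lipschitz, so $t_n(\phi)=T_0^n\phi(0)+O(\eta)$. Finally,
$$\phi(x(t))=\phi(0)+x(t)\cdot\int_0^1\nabla\phi(sx(t))\,ds=\phi(0)+t\,(T_0\phi)(x(t)).$$
Iterating this identity shows that $T_0^n\phi(0)$ is the $n$-th Taylor coefficient of $\phi\circ x$. ∎

Ranks are unchanged by increasing transformations. We use this freedom to make the values almost exactly Gaussian. Let $\Phi$ be the standard normal distribution function.

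**Lemma 2 (Gaussian normalization).** *Let $h_0$ be tame, with $h_0(0)=0$. Suppose that $u=\nabla h_0(0)$ is a unit vector and that $\partial_uh_0\ge1/2$ everywhere. Let $F$ be the distribution function of $h_0(\sigma G)$, and let $Z=\Phi^{-1}(F(h_0(\sigma G)))$, which is standard normal.*

*Fix $k\ge1$. If $\eta$ is below a small constant, there is a smooth $g$ with $g'\ge c>0$ such that $h=g\circ h_0$ is tame and, for $1\le j\le k$,*
$$\mathbb E\,\mathrm{He}_j(W)=O(\sigma^{k+1}),\qquad t_j(h)=\mathbf 1_{j=1}+O(\sigma),\qquad \|\mathrm{He}_j(W)-\mathrm{He}_j(Z)\|_{L^2}=O(\sigma^k).$$

*Proof.* For any tame $h$, with its own $W$ and $t_n$, put $e_l=\mathbb E\,\mathrm{He}_l(W)$ and $\kappa_n=\sigma^{n-1}t_n(h)-\mathbf 1_{n=1}$. Thus $\kappa_n=O(\sigma^{n-1})$. For $N\ge2$, identity (2) with $\phi=h$ reads
$$\mathbb E[W\psi(W)-\psi'(W)]=\sum_{n<N}\kappa_n\mathbb E\psi^{(n)}(W)+O\big(\sigma^{N-1}\mathbb E|\psi^{(N)}(W)|\big).\tag{4}$$
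Taking $\psi=\mathrm{He}_l$ gives
$$e_{l+1}=l!\,\kappa_l+\sum_{n<l}\frac{l!}{(l-n)!}\,\kappa_ne_{l-n}.\tag{5}$$
Say that $h$ has *order* $m\ge1$ if $e_l=O(\sigma^m)$ for each $l\ge1$. By (5) and induction, this is equivalent to $\kappa_n=O(\sigma^m)$ for each $n\ge0$. It implies that all moments of $W$ are $O(1)$. It also implies $e_l=(l-1)!\,\kappa_{l-1}+O(\sigma^{2m})$, and hence
$$e_l=O(\sigma^{m+1})\qquad\text{for }l\ge m+3.\tag{6}$$

*Order one.* By (2) and (3), $h_0(\sigma G)$ has mean $t_0(h_0)=O(\eta)$ and variance $\sigma^2t_1(h_0)=\sigma^2(1+O(\eta))$. So $h=(h_0-t_0(h_0))/\sqrt{t_1(h_0)}$ is tame and has $e_1=e_2=0$. Then $\kappa_0=\kappa_1=0$, and $h$ has order $1$.

*From order $m$ to order $m+1$.* Define the polynomials
$$q=\sum_{l=1}^{m+2}\frac{e_l}{l!}\mathrm{He}_{l-1},\qquad p(y)=\sigma q(y/\sigma).$$
The coefficient of $y^i$ in $p$ is $O(\sigma^{m+1-i})$, for $i\le m+1$. If $\sigma\le\delta\le1$ and $|y|\le2\delta$, then $p(y)=O(\delta^2)$ and $p'(y)=O(\delta)$. So for a small constant $\delta$, the map $y\mapsto y-p(y)\theta(y/\delta)$ has derivative at least $1/2$. Its composition with $h$ is tame, and the associated variable is
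$$\widetilde W=W-q(W)\theta(\sigma W/\delta).$$
The event $|W|>\delta/\sigma$ has probability $O(\sigma^n)$ for every $n$. Taylor's formula therefore gives
$$\mathbb E\,\mathrm{He}_l(\widetilde W)=e_l-l\,\mathbb E[\mathrm{He}_{l-1}(W)q(W)]+O(\sigma^{2m}).$$
Since $h$ has order $m$, we have $\mathbb E[\mathrm{He}_i(W)\mathrm{He}_j(W)]=i!\,\mathbf 1_{i=j}+O(\sigma^m)$. The right side is thus $e_l\mathbf 1_{l\ge m+3}+O(\sigma^{2m})$, which is $O(\sigma^{m+1})$ by (6).

We stop at $m=32k+2$. The first two estimates of the lemma then hold, and $\partial_uh\ge c$.

*Comparison with $Z$.* Let $\chi(s)=\mathbb Ee^{isW}$ for $s\ge0$. By (4) with $N=m+1$, we have $\chi'(s)+s\chi(s)=O(\sigma^m(1+s)^{m+1})$. Solving this linear equation gives
$$|\chi(s)-e^{-s^2/2}|\le C\sigma^ms(1+s)^{m+1}.$$
As a function of the coordinate $u\cdot G$, the variable $W$ has first derivative at least $c$, and all its derivatives are $O(1)$. Integrating by parts $m$ times in this coordinate gives $|\chi(s)|\le Cs^{-m}$. We use the first bound for $s\le\sigma^{-1/2}$ and the second beyond. Fourier inversion gives
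$$\Delta:=\sup_w|\mathbb P(W\le w)-\Phi(w)|\le\frac1\pi\int_0^\infty\frac{|\chi(s)-e^{-s^2/2}|}{s}\,ds=O(\sigma^{m/2-1})=O(\sigma^{16k}).$$
Since $Z$ is an increasing function of $W$,
$$\mathbb E|W-Z|=\int|\mathbb P(W\le w)-\Phi(w)|\,dw\le\int\min(\Delta,Cw^{-2})\,dw=O(\Delta^{1/2}).$$
Hence $\mathbb E|W-Z|^4\le(\mathbb E|W-Z|\;\mathbb E|W-Z|^7)^{1/2}=O(\sigma^{4k})$. The last estimate follows from Hölder's inequality and the bounded moments of $W$ and $Z$. ∎

Next we bound the cost of knowing only the rank of $Z$ in a finite sample.

**Lemma 3 (From ranks to scores).** *Let $(G_i,Z_i)_{i\le\lambda}$ be independent copies of any pair $(G,Z)$ with standard Gaussian marginals on $\mathbb R^d$ and $\mathbb R$. Sort them by decreasing $Z_i$. Then*
$$\mathbb E\Big\|\frac1\lambda\sum_i\mathrm{He}_j(z_i)G_{(i)}-\mathbb E[\mathrm{He}_j(Z)G]\Big\|^2\le C\frac d\lambda .$$

*Proof.* With $Z_{(i)}$ in place of $z_i$, the sum is an average of independent vectors of second moment $O(d)$, and the bound holds. It remains to control the differences $\Delta_i=\mathrm{He}_j(Z_{(i)})-\mathrm{He}_j(z_i)$.

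Put $n_i=\min(i,\lambda+1-i)$. The density of $Z_{(i)}$ is proportional to $(1-\Phi)^{i-1}\Phi^{\lambda-i}\Phi'$. The functions $-(\log\Phi)''$ and $-(\log(1-\Phi))''$ are positive, and they tend to $1$ at $-\infty$ and $+\infty$ respectively. So their sum is bounded below by a positive constant, and the density is $cn_i$-strongly log-concave. Gaussian concentration for such laws gives $\|Z_{(i)}-z_i\|_{L^8}\le Cn_i^{-1/2}$.

Also $n_i|Z_{(i)}|^{8j}\le\sum_l|Z_l|^{8j}$, so $|z_i|^{8j}\le\mathbb E|Z_{(i)}|^{8j}\le C\lambda/n_i$. From $|\Delta_i|\le C|Z_{(i)}-z_i|(1+|Z_{(i)}|+|z_i|)^j$ we get
$$\|\Delta_i\|_{L^4}\le C\lambda^{-1/2}(\lambda/n_i)^{5/8}.$$
By the inequalities of Minkowski and Hölder,
$$\Big\|\frac1\lambda\sum_i\Delta_iG_{(i)}\Big\|_{L^2}\le\Big(\frac1\lambda\sum_i\mathbb E\|G_{(i)}\|^4\Big)^{1/4}\Big(\frac1\lambda\sum_i\|\Delta_i\|_{L^4}^{4/3}\Big)^{3/4}.$$
The first factor is $(\mathbb E\|G\|^4)^{1/4}=O(\sqrt d)$. The second is $O(\lambda^{-1/2})$ because $\frac58\cdot\frac43<1$. ∎

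We now show that the path is as smooth as $f$, up to and including its endpoint $x^\star$.

**Lemma 4 (Regularity of the path).** *Let $f\in\mathcal F_d$ and let $a$ be admissible. For $0<r\le\rho_a$, we have $\|\gamma_a(r)-a\|=r$, and $\nabla f(\gamma_a(r))$ is a nonnegative multiple of $a-\gamma_a(r)$. The path is smooth on $[0,\rho_a]$, and there is a constant $K$ depending only on $L$ such that*
$$\|\gamma_a^{(n)}\|\le n!\,(Kb_n)^n\qquad\text{for all }n\ge1.$$

*Proof.* In this proof, constants depend only on $L$. Move the origin to $a$. For $s\in[0,1]$, let $y(s)$ minimize $sf(y)+\frac{1-s}2\|y\|^2$. Comparison with $x^\star$ gives $\|y(s)\|\le\rho_a$. So $y(s)$ is interior to the domain, and
$$s\nabla f(y)+(1-s)y=0.\tag{7}$$
The Jacobian $J=s\nabla^2f(y)+(1-s)I$ lies between $I$ and $LI$, so $y$ is smooth.

Put $p=y-\nabla f(y)$. Then $y=sp$, $\nabla f(y)=-(1-s)p$ and $y'=J^{-1}p$. Thus $\|p\|\le3+6L$ and
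$$\|p\|=\|y\|+\|\nabla f(y)\|\ge\|y\|+\|y-x^\star\|\ge1/4 .$$
The radius $r(s)=s\|p\|$ satisfies $r'=p^TJ^{-1}p/\|p\|\ge1/(4L)$. Since $y(s)$ minimizes $f$ in the ball of radius $r(s)$, we have $\gamma_a=y\circ r^{-1}$. This proves everything except the bound.

Fix $n$ and $s_0$, and write $y_0,p_0,J_0$ for the values at $s_0$. The vector $\gamma_a^{(n)}(r(s_0))$ is unchanged if we replace $f$ by its Taylor polynomial $P$ of degree $n+2$ at $y_0$. We view $P$ on $\mathbb C^d$. Complexification multiplies the norm of an $l$-linear form by at most $2^l$. So for $\|\zeta\|\le1/(4b_n)$,
$$\|\nabla^2P(y_0+\zeta)-\nabla^2P(y_0)\|\le4L\sum_{j=1}^n(2b_n\|\zeta\|)^j\le16Lb_n\|\zeta\| .$$
Consider the map
$$\zeta\mapsto\zeta-J_0^{-1}\big[s\nabla P(y_0+\zeta)+(1-s)(y_0+\zeta)\big].$$
It sends $0$ to $(s-s_0)J_0^{-1}p_0$, and its derivative has norm at most $C(|s-s_0|+b_n\|\zeta\|)$. For suitable $c_1,c_2>0$, it is therefore a $\frac12$-contraction of $\{\|\zeta\|\le c_1/b_n\}$ for all complex $s$ with $|s-s_0|\le c_2/b_n$.

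Its fixed point gives a holomorphic solution $y(s)$ of (7) for $P$, with $\|y(s)-y_0\|+\|p(s)-p_0\|\le C|s-s_0|$. After decreasing $c_2$, the function $r(s)=s\sqrt{p^Tp}$ is holomorphic as well, and $|r(s)-r(s_0)|\le C|s-s_0|$. Cauchy's estimate gives $|r''|\le Cb_n$ on the disc of half the radius.

Since $r'(s_0)\ge1/(4L)$, the function $r$ has a holomorphic inverse on a disc of radius $c_3/b_n$ around $r(s_0)$. For small $c_3$ we have $\|y\circ r^{-1}-y_0\|\le1$ on this disc. Cauchy's estimate now gives the bound with $K=1/c_3$. ∎

**Lemma 5 (Linear extrapolation).** *Suppose the class is quasi-analytic. There are numbers $c_{k,j}$ and $\omega_k\to0$, depending only on $L$ and $(b_j)$, such that for all $f\in\mathcal F_d$, admissible $a$ and $r\in[0,\rho_a]$,*
$$\Big\|\gamma_a(r)-a-\sum_{j=1}^kc_{k,j}\,r^j\gamma_a^{(j)}(0)\Big\|\le\omega_k .$$
*If the class is analytic, $\omega_k$ decreases exponentially in $k$.*

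*Proof.* Let $\mathcal C$ be the set of smooth $\phi:[0,1]\to\mathbb R$ with $\phi(0)=0$ and $|\phi^{(n)}|\le M_n:=n!(3Kb_n)^n$ for $n\ge1$. It is convex, symmetric and compact in $C^\infty[0,1]$. By Lemma 4, it contains $t\mapsto v\cdot(\gamma_a(rt)-a)$ for every unit vector $v$. Define
$$\Psi(y)=\sup\{\phi(1):\phi\in\mathcal C,\ (\phi'(0),\dots,\phi^{(k)}(0))=y\},\qquad\omega_k=\Psi(0).$$
The function $\Psi$ is concave. It is finite near $0$, because $\mathcal C$ contains all small polynomials of degree $k$ that vanish at $0$. Let $(c_{k,j})_j$ be a supergradient at $0$. Then $\phi(1)-\sum_jc_{k,j}\phi^{(j)}(0)\le\omega_k$ on $\mathcal C$. Taking the supremum over $v$ gives the inequality.

The Denjoy–Carleman theorem [15, Theorem 1.3.8] says that if $\sum_n1/\inf_{l\ge n}M_l^{1/l}=\infty$, a function that obeys these bounds and vanishes to infinite order at a point is zero. It applies since $M_n^{1/n}\le3Knb_n$. Every limit point of the maximizers defining $\omega_k$ is therefore zero, and $\omega_k\to0$ by compactness.

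If $(b_j)$ is bounded, all functions of $\mathcal C$ extend holomorphically, with a common bound $M$, to a fixed bounded convex neighborhood of $[0,1]$. Let $\tau$ map this neighborhood conformally onto the unit disc, with $\tau(0)=0$. Schwarz's lemma gives $\omega_k\le M|\tau(1)|^{k+1}$. ∎

## 4 Bounds for arbitrary one-shot algorithms

The two lower bounds of this section allow any sampling scheme and exact function values.

### 4.1 Exponential lower bound

**Lemma 6 (Classes that are not quasi-analytic).** *If $\sum_j1/(jb_j)<\infty$, there are $\varepsilon_0,c>0$ such that $\Lambda(\varepsilon_0,d)\ge\frac12e^{cd}$ for all $d$.*

*Proof.* For any summable sequence $\ell_0\ge\ell_1\ge\dots>0$, there is a smooth probability density supported in $[0,\sum\ell_j]$ whose $j$-th derivative is bounded by $2^j/(\ell_0\cdots\ell_j)$ [15, Theorem 1.3.5]. Take $\ell_j=\min(\ell_0,2/(jb_j))$, with $\ell_0$ so small that $\sum\ell_j\le1/8$. The minimum equals $\ell_0$ only finitely often, so the bound is at most $C_0\,j!\,b_j^j$ with $C_0$ independent of $j$.

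Shift this density into $[\frac18,\frac14]$. Let $\psi$ be its second primitive that vanishes on $(-\infty,\frac18]$. For a unit vector $u$ and $\delta=\min(\frac14,\frac1{2C_0})$, put
$$f_\pm(x)=\tfrac34\|x-u/2\|^2\pm\delta\,\psi(u\cdot x).$$
Both functions belong to $\mathcal F_d$, and their minimizers are $(\frac12\mp\frac{2\delta}3)u$.

Draw $u$ uniformly on the sphere and the sign uniformly. For every $x\in\mathcal B$, concentration on the sphere gives $\mathbb P(u\cdot x>\frac18)\le e^{-cd}$. If $\lambda\le\frac12e^{cd}$, then with probability at least $\frac12$ the observations do not depend on the sign. The mean squared error is thus at least $\frac12(2\delta/3)^2$. ∎

These functions are strongly convex with uniformly bounded third derivatives. So on the $C^3$ functions of [1], no one-shot algorithm avoids the curse of dimensionality.

### 4.2 Polynomial lower bound

**Lemma 7 (Every class).** *There is an absolute constant $C_1$ such that, for every $k\ge2$ and all sufficiently large $d$,*
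$$\Lambda(e^{-C_1k},d)>\tfrac12\tbinom dk .$$

*Proof.* Let $u$ be uniform in $\{\pm1/(2\sqrt d)\}^d$. Let $\xi=(\xi_S)$ be independent standard normal variables indexed by the $k$-subsets of $\{1,\dots,d\}$. Put $\delta=e^{-Ak}$ for a large absolute constant $A$, and
$$P(x)=\sqrt{k!/d}\,\sum_S\xi_S\prod_{i\in S}x_i,\qquad f(x)=\tfrac34\|x-u\|^2+\delta P(x).$$

*The function is usually in the class.* Let $\|P\|=\max_{B(0,1)}|P|$. By Banach's theorem, this is also the norm of the associated symmetric $k$-linear form. So $P$ is $k\|P\|$-Lipschitz on the unit ball, and $\|P\|$ is at most twice the maximum of $|P|$ on a $\frac1{2k}$-net with at most $(5k)^d$ points. Since $\operatorname{Var}P(x)\le\|x\|^{2k}/d$, the event $\mathcal G=\{\|P\|\le8k\}$ fails with probability at most $2(5k)^de^{-8k^2d}\le e^{-d}$.

On $\mathcal G$, we have $\|\nabla^lP\|\le8k\,l!\binom kl6^{k-l}$ on $\mathcal B$. Hence $\|\nabla^{j+2}P\|\le8k^37^kj!\le j!/(2\delta)$. Also $\|\nabla P(u)\|\le8k^2$, so strong convexity gives $\|x^\star-u\|\le8k^2\delta\le\frac14$. Thus $f\in\mathcal F_d$. From $\nabla f(x^\star)=0$ we get
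$$\Big\|\frac3{2\delta}(u-x^\star)-\nabla P(u)\Big\|=\|\nabla P(x^\star)-\nabla P(u)\|\le64k^5\delta.\tag{8}$$

*The vector $\nabla P(u)$ cannot be estimated.* Suppose $\lambda\le\frac12\binom dk$, and reveal $u$ to the algorithm after it has chosen its points. Its observations are then $\lambda$ linear forms in $\xi$. Let $\Pi$ be the orthogonal projector on their common kernel. It is independent of $(u,\xi)$ and has trace at least $\frac12\binom dk$.

Write $\nabla P(u)=M_u\xi$. Distinct multilinear monomials in $u$ are orthogonal, so
$$\mathbb E[M_u^TM_u]=k\,k!\,4^{1-k}d^{-k}I.$$
Given the observations, $\xi$ has covariance $\Pi$. For $d\ge2k$, every estimator $Y$ therefore satisfies
$$\mathbb E\|Y-\nabla P(u)\|^2\ge\mathbb E\operatorname{tr}(M_u\Pi M_u^T)\ge2k\,8^{-k}\ge4\cdot8^{-k}.$$
The fourth moment of $\|\nabla P(u)\|$ is bounded independently of $d$. So if $\|Y\|\le8k^2$, the complement of $\mathcal G$ contributes $O(e^{-d/2})$, and for large $d$
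$$\mathbb E\big[\mathbf 1_{\mathcal G}\|Y-\nabla P(u)\|^2\big]\ge3\cdot8^{-k}.\tag{9}$$

Take for $Y$ the projection of $\frac3{2\delta}(u-\hat x)$ on $B(0,8k^2)$. By (8) and (9),
$$3\cdot8^{-k}\le\frac9{2\delta^2}\,\mathbb E\big[\mathbf 1_{\mathcal G}\|\hat x-x^\star\|^2\big]+2(64k^5\delta)^2 .$$
For large $A$, the last term is at most $8^{-k}$. Some $f\in\mathcal F_d$ then has mean squared error at least $\frac49\delta^28^{-k}$. ∎

## 5 Convergence rates for Hermite averaging

We first identify the Hermite averages of an infinite population.

**Lemma 8.** *In the setting of Lemma 2, let $\gamma(r)$ be the solution of $\gamma=r\,\nabla h_0(\gamma)/\|\nabla h_0(\gamma)\|$ for $r$ near $0$. Then, for $1\le j\le k$,*
$$\big\|\sigma^{1-j}\,\mathbb E[\mathrm{He}_j(Z)G]-\gamma^{(j)}(0)\big\|=O(\eta).$$

*Proof.* Take $h$ from Lemma 2, and let $\phi(x)=v\cdot x$ for a unit vector $v$. Apply (2) with $\psi=\mathrm{He}_j$ and $N=j+1$. The remainder vanishes, and the terms with $n<j$ are $O(\sigma^{k+1})$ by Lemma 2. Hence
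$$\sigma\,\mathbb E[(v\cdot G)\mathrm{He}_j(W)]=j!\,\sigma^jt_j(\phi)+O(\sigma^{k+1}).$$
Replacing $W$ by $Z$ changes the left side by $O(\sigma^{k+1})$. By (3), uniformly in $v$,
$$\sigma^{1-j}\,\mathbb E[(v\cdot G)\mathrm{He}_j(Z)]=v\cdot x^{(j)}(0)+O(\eta).$$
Lemma 1 also shows that $\|x^{(j)}(0)\|=O(1)$.

It remains to compare $x$ with $\gamma$. The gradients of $h$ and $h_0$ have the same direction, so $x(t)=\gamma(r(t))$ with $r(t)=t\|\nabla h(x(t))\|$. Moreover
$$\tfrac12(r^2)'=x\cdot x'=t\,(h\circ x)'.$$
If $\alpha_n$ denotes the $n$-th Taylor coefficient of $h\circ x$, the Taylor series of $(r(t)/t)^2$ is therefore $\sum_{n\ge1}\frac{2n}{n+1}\alpha_nt^{n-1}$. By (3) and Lemma 2, $\alpha_n=\mathbf 1_{n=1}+O(\eta)$ for $1\le n\le k$.

So, up to order $k$, the Taylor coefficients of $r$ and of $r^{-1}$ differ from those of the identity by $O(\eta)$. The chain rule for $\gamma=x\circ r^{-1}$ gives $\|\gamma^{(j)}(0)-x^{(j)}(0)\|=O(\eta)$. ∎

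**Theorem 1 (What averaging computes).** *For every $k\ge1$ there is a constant $C$ with the following property. Let $f\in\mathcal F_d$, let $a$ be admissible, let $\lambda\ge Cd^k$, and take $\sigma=\lambda^{-1/(2k)}$. Then the averages (1) satisfy*
$$\mathbb E\big\|A_j-\gamma_a^{(j)}(0)\big\|^2\le C\,\frac d{\lambda^{1/k}},\qquad 1\le j\le k .$$

*Proof.* Here $\eta^2=d\lambda^{-1/k}$, which is as small as we wish when $C$ is large. Let $u=-\nabla f(a)/\|\nabla f(a)\|$, and recall that $\|\nabla f(a)\|\ge\rho_a\ge\frac14$. Put
$$h_0(x)=u\cdot x+\theta\Big(\frac{\|x\|^2}{\delta^2}\Big)\Big(\frac{f(a)-f(a+x)}{\|\nabla f(a)\|}-u\cdot x\Big).$$
The last bracket is $O(\|x\|^2)$ and its gradient is $O(\|x\|)$. So $h_0$ meets the conditions of Lemma 2 for a small constant $\delta$. By Lemma 4, the curve of Lemma 8 is $\gamma_a(r)-a$ for small $r\ge0$.

Let $A_j^0$ be the average (1) with the samples sorted by decreasing $h_0(\sigma G_i)$. Lemmas 3 and 8 give
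$$\mathbb E\|A_j^0-\gamma_a^{(j)}(0)\|^2\le C\Big(\sigma^2d+\frac{d}{\lambda\sigma^{2(k-1)}}\Big)=2C\,d\lambda^{-1/k}.$$

We have $A_j=A_j^0$ unless some $\|\sigma G_i\|$ exceeds $\delta$. For $\eta\le\delta/2$, Gaussian concentration bounds the probability of this event by $\lambda\exp(-\delta^2\lambda^{1/k}/8)$. By Jensen's inequality, $\frac1\lambda\sum_i\mathrm{He}_j(z_i)^2=O(1)$. So both averages are bounded in norm by $C\sigma^{1-j}(\frac1\lambda\sum_i\|G_i\|^2)^{1/2}$, whose fourth moment is polynomial in $\lambda$. The Cauchy–Schwarz inequality gives $\mathbb E\|A_j-A_j^0\|^2=O(1/\lambda)$. ∎

**Remark 2 (Is $d^k$ necessary?).** Yes, for every $k\ge2$ and even with exact values. For the function of Lemma 7, the path satisfies $\gamma_0=r\,y/\|y\|$ with $y=u-\frac{2\delta}3\nabla P(\gamma_0)$. Hence $\gamma_0^{(k)}(0)$ is $-\frac13 2^{k+1}k!\,\delta$ times the component of $\nabla P(u)$ orthogonal to $u$. The other component, $2kP(u)$, has variance $O(1/d)$. By (9), no one-shot algorithm estimates $\gamma_0^{(k)}(0)$ with vanishing error from $\frac12\binom dk$ values.

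We can now prove the main result.

**Theorem 2 (When the curse can be avoided).**

1. *If $\sum_j1/(jb_j)=\infty$, then for every $\varepsilon\in(0,1)$ there are $k$ and $C_\varepsilon$ such that*
$$\Lambda_{\rm rank}(\varepsilon,d)\le C_\varepsilon d^{k}\qquad\text{for all }d.$$
*If the norm $\|x^\star\|\ge1/4$ is known, a single sum $\sum_iw_iX_{(i)}$ achieves this, with weights that do not otherwise depend on $f$.*
2. *If $\sum_j1/(jb_j)<\infty$, there are $\varepsilon_0,c>0$ such that $\Lambda(\varepsilon_0,d)\ge\frac12e^{cd}$ for all $d$.*
3. *If $(b_j)$ is bounded, there are $c,C>0$ such that, for every small enough $\varepsilon$ and all $d\ge d_0(\varepsilon)$,*
$$d^{\,c\log(1/\varepsilon)}\le\Lambda(\varepsilon,d)\le\Lambda_{\rm rank}(\varepsilon,d)\le d^{\,C\log(1/\varepsilon)}.$$

*Proof.* Part 2 is Lemma 6. For part 1, let $\delta=\sqrt\varepsilon/(100L)$ and choose $k$ with $\omega_k\le\delta/2$. Estimate the path by
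$$\hat\gamma_a(r)=a+\sum_{j=1}^kc_{k,j}r^jA_j .$$
Lemma 5 gives, for all $r\in[0,\rho_a]$,
$$\|\hat\gamma_a(r)-\gamma_a(r)\|\le\frac\delta2+\sum_{j=1}^k3^j|c_{k,j}|\,\|A_j-\gamma_a^{(j)}(0)\|.\tag{10}$$
By Theorem 1, the last sum has arbitrarily small second moment when $\lambda$ is a large enough constant times $d^k$.

*Known norm.* If $\rho=\|x^\star\|\ge\frac14$ is known, take $a=0$ and return $\hat\gamma_0(\rho)$. This is the weighted sum with
$$w_i=\frac1\lambda\sum_{j=1}^kc_{k,j}\Big(\frac\rho\sigma\Big)^j\mathrm{He}_j(z_i).$$
Since $\gamma_0(\rho)=x^\star$, its mean squared error is at most $\varepsilon$ by (10).

*Unknown norm.* We locate $x^\star$ as the meeting point of several paths. Split the batch equally among the four centers $\pm2e_1,\pm2e_2$, where $e_1,e_2$ are the first two basis vectors. All four are admissible. Return a point $y$ of least norm in
$$\big\{y\in B(0,1):\ \|\hat\gamma_a(\|y-a\|)-y\|\le\delta\text{ for each of the four centers }a\big\},$$
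or $0$ if this set is empty. By Markov's inequality, we may assume that with probability at least $1-\varepsilon/8$ the bound (10) is at most $\delta$ for all four centers. We work on this event.

The set contains $x^\star$, so $\|y\|\le\|x^\star\|$. Since $\|y-a\|^2+\|y+a\|^2=2\|y\|^2+8$, there are centers $a\in\{\pm2e_1\}$ and $a'\in\{\pm2e_2\}$ with $\|y-a\|\le\rho_a$ and $\|y-a'\|\le\rho_{a'}$.

Put $r=\|y-a\|\ge1$ and $n=(a-y)/r$. The point $y_a=\gamma_a(r)$ is within $2\delta$ of $y$. By Lemma 4, $\nabla f(y_a)=\|\nabla f(y_a)\|(a-y_a)/r$. Since $\nabla f$ is $L$-Lipschitz and $\|\nabla f(y_a)\|\le4L$, it follows that
$$\big\|\nabla f(y)-\|\nabla f(y)\|\,n\big\|\le12L\delta .$$
The same holds for the unit vector $n'$ pointing from $y$ to $a'$.

The ray from $y$ in direction $n$ meets the sphere of radius $2$ at distance $-y\cdot n+\sqrt{(y\cdot n)^2+4-\|y\|^2}$. This distance is at most $3$ and is $2$-Lipschitz in $n$. Hence $2\sqrt2=\|a-a'\|\le5\|n-n'\|$, and $\|n-n'\|\ge\frac12$. Therefore
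$$\|y-x^\star\|\le\|\nabla f(y)\|\le48L\delta .$$
Outside the event the squared error is at most $4$. The mean squared error is thus at most $(48L\delta)^2+\varepsilon/2\le\varepsilon$.

For part 3, Lemma 5 allows $k=O(\log(1/\varepsilon))$ above, and $C_\varepsilon\le d$ for large $d$. The lower bound is Lemma 7 with $k=\lfloor\log(1/\varepsilon)/C_1\rfloor$. ∎

**Remark 3 (Comparison with [1]).** For generic smooth functions, the rate of [1] corresponds to a budget of order $\varepsilon^{-(d+2)/4}$. For analytic classes, Theorem 2 replaces $d$ by $\log d$ in this exponent, up to a constant factor. It needs a stronger assumption on $f$, and part 2 shows that its smoothness requirement cannot be weakened within these classes.

**Remark 4 (Comparison with surrogate models).** A polynomial surrogate of degree $k$ has order $d^k$ coefficients. Our estimator reduces the whole sample to at most $4k$ vectors of $\mathbb R^d$. By part 3, neither function values nor better sampling designs can improve its exponent on analytic classes by more than a constant factor.

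## 6 The best weights on quadratic functions

In this section $f(x)=\frac12(x-x^\star)^T\mathbf H(x-x^\star)$ on all of $\mathbb R^d$, with $I\preceq\mathbf H\preceq LI$ and $\|x^\star\|=1$. We sample $X_i=\sigma G_i$ and study
$$R(\lambda)=\inf_{\sigma>0,\ w\in\mathbb R^\lambda}\ \mathbb E f\Big(\sum_iw_iX_{(i)}\Big).$$
The step size and the weights may thus be tuned to $f$. Let $R^{\downarrow}(\lambda)$ be the same infimum over $w_1\ge\dots\ge w_\lambda$. It covers random search, $\mu$-best averaging and the weights of [4, 5], with any positive learning rate.

Let $\mathcal K_k=\operatorname{span}(\mathbf Hx^\star,\dots,\mathbf H^kx^\star)$. The number $\mathrm{CG}_k=\min_{\mathcal K_k}f$ is the regret after $k$ steps of conjugate gradient from $0$ with exact gradients [17]. All limits below are uniform in $\mathbf H$ and $x^\star$.

We use the notation
$$y=x^\star/\sigma,\quad Y=G-y,\quad Q=\tfrac12Y^T\mathbf HY,\quad S=\sqrt{d+\|y\|^2},\quad U=G\cdot Y-d .$$
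The samples are ranked by $Q=f(\sigma G)/\sigma^2$. For a function $A$ of $G$, put
$$\mathcal EA=Y\cdot\nabla A,\qquad \mathcal DA=\frac{(U+2-\mathcal E)A}{2Q}.$$

**Lemma 9 (Radial integration by parts).** *Fix $k,p\ge1$ and let $d$ be large enough. For every polynomial $A$, and every smooth $\psi$ that is bounded with all its derivatives,*
$$\mathbb E[A\,\psi^{(k)}(Q)]=\mathbb E[(\mathcal D^kA)\,\psi(Q)].$$
*If $A=1$, or $A=v\cdot G$ with $\|v\|\le1$, then $\|\mathcal D^kA\|_{L^p}\le CS^{-k}$. Consequently, $m(Q)=\mathbb E[G\mid Q]$ satisfies*
$$\|v\cdot m(Q)\|_{L^2}\le Cd^{-k/2}\qquad\text{for every unit vector }v\perp\mathcal K_k.\tag{11}$$

*Proof.* We have $\mathcal EQ=2Q$, so $\psi'(Q)=\mathcal E[\psi(Q)]/(2Q)$. For the Gaussian measure, the adjoint of $\mathcal E$ is $U-\mathcal E$. Applying this $k$ times gives the identity. The singularity at $Y=0$ produces no boundary term when $d$ is large. The relation $\mathcal EQ=2Q$ also gives
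$$\mathcal D^kA=(2Q)^{-k}\prod_{n=1}^k(U+2n-\mathcal E)\,A .$$

In every fixed $L^q$, the variable $U=\|G\|^2-d-y\cdot G$ is $O(S)$. For $l\ge1$, $\mathcal E^lU=2^l\|Y\|^2+y\cdot Y$ is $O(S^2)$, and $\mathcal E^l(v\cdot G)=v\cdot Y$ is $O(S)$. Each of the $k$ factors therefore costs at most one power of $S$, and the product applied to $A$ is $O(S^k)$.

Moreover $\|Q^{-1}\|_{L^q}=O(S^{-2})$. To see this, write $\|Y\|^2=(\xi-\|y\|)^2+\chi^2_{d-1}$ with $\xi$ an independent standard normal variable. The inverse of $\chi^2_{d-1}$ is $O(1/d)$ in $L^q$, which settles the case $\|y\|^2\le d$. Otherwise use in addition that $\|Y\|\ge\|y\|/2$ outside the event $\{\xi>\|y\|/2\}$, which has probability at most $e^{-\|y\|^2/8}$. Hölder's inequality gives the bound on $\mathcal D^kA$.

Finally, Stein's identity reads
$$\mathbb E[(v\cdot G)\psi(Q)]=\mathbb E[(\mathbf Hv\cdot Y)\psi'(Q)].\tag{12}$$
If $v\perp\mathcal K_k$, then $\mathbf H^iv\cdot Y=\mathbf H^iv\cdot G$ for $1\le i\le k$. So we may iterate (12) and obtain
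$$|\mathbb E[(v\cdot G)\psi(Q)]|=|\mathbb E[(\mathbf H^kv\cdot G)\psi^{(k)}(Q)]|\le CS^{-k}\|\psi(Q)\|_{L^2}.$$
Such functions $\psi$ are dense in $L^2$ of the law of $Q$, which proves (11). ∎

### 6.1 Arbitrary weights

**Theorem 3 (One step for each power of $d$).** *Fix $k\ge1$. If $d\to\infty$ with $\lambda/d^k\to\infty$ and $\lambda/d^{k+1}\to0$, then*
$$R(\lambda)=\mathrm{CG}_k+o(1).$$

*Proof.* *Upper bound.* Put $g=\mathbf Hx^\star$, so that $1\le\|g\|\le L$. For small $\beta\ge0$,
$$\sum_{j\ge1}(-1)^{j-1}\beta^j\mathbf H^{j-1}g=\beta(I+\beta\mathbf H)^{-1}g=\gamma_0\big(\beta\|(I+\beta\mathbf H)^{-1}g\|\big).$$
By the chain rule, $\mathbf H^{j-1}g$ is a combination of $\gamma_0'(0),\dots,\gamma_0^{(j)}(0)$ with coefficients $O(1)$.

The minimizer of $f$ on $\mathcal K_k$ is $x_k=q(\mathbf H)g$, where $1-tq(t)=\prod_i(1-t/\tau_i)$ and the $\tau_i\in[1,L]$ are the eigenvalues of the compression of $\mathbf H$ to $\mathcal K_k$. So $q$ has coefficients $O(1)$, and $x_k=\sum_{j\le k}c_j\gamma_0^{(j)}(0)$ with $c_j=O(1)$. By Theorem 1, the weighted sum $\sum_jc_jA_j$ is at mean squared distance $O(d\lambda^{-1/k})=o(1)$ from $x_k$.

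*Lower bound.* Let $\hat x=\sigma\sum_iw_iG_{(i)}$. We may assume $\mathbb Ef(\hat x)\le L/2$, since $\mathrm{CG}_k\le f(0)\le L/2$. We first show that this limits the size of the weights.

Let $\Pi$ be the orthogonal projector on $\mathcal K_{k+2}^\perp$. Given $Q_1,\dots,Q_\lambda$, the ranking is fixed and the $G_l$ are independent with means $m(Q_l)$. Bounding the error from below by the conditional variance of $\Pi\hat x$ gives
$$L\ge\mathbb E\|\hat x-x^\star\|^2\ge\sigma^2\sum_iw_i^2\Big(\mathbb E\|\Pi G_{(i)}\|^2-\mathbb E\|\Pi m(Q_{(i)})\|^2\Big).$$
As $\lambda$ is polynomial in $d$, chi-square concentration gives $\mathbb E\|\Pi G_{(i)}\|^2\ge\mathbb E\min_l\|\Pi G_l\|^2\ge d/2$ for large $d$. By (11) with $k+2$ in place of $k$,
$$\mathbb E\|\Pi m(Q_{(i)})\|^2\le\lambda\,\mathbb E\|\Pi m(Q)\|^2\le C\lambda d\cdot d^{-k-2}=o(1).$$
Hence $\sigma^2\|w\|^2\le4L/d$.

For a unit vector $v\perp\mathcal K_k$, the Cauchy–Schwarz inequality and (11) now give
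$$|v\cdot\mathbb E\hat x|=\sigma\Big|\mathbb E\sum_iw_i\,v\cdot m(Q_{(i)})\Big|\le\sigma\|w\|\sqrt\lambda\,\|v\cdot m(Q)\|_{L^2}\le C\sqrt{\lambda/d^{k+1}} .$$
So $\mathbb E\hat x$ is within $o(1)$ of $\mathcal K_k$. By Jensen's inequality, $\mathbb Ef(\hat x)\ge f(\mathbb E\hat x)\ge\mathrm{CG}_k-o(1)$. ∎

### 6.2 Monotone weights

**Theorem 4 (Monotone weights give one step).** *Fix $k\ge2$. If $d\to\infty$ with $\lambda/d\to\infty$ and $\lambda\le d^k$, then*
$$R^{\downarrow}(\lambda)=\mathrm{CG}_1+o(1).$$

*Proof.* The minimizer of $f$ on $\mathcal K_1$ is a bounded positive multiple of $\gamma_0'(0)$, and $A_1$ has decreasing weights. Theorem 1, applied with degree one, gives the upper bound.

For the lower bound, let $M_\mu=\mathbb E\sum_{i\le\mu}G_{(i)}$. Since $M_\lambda=0$,
$$\mathbb E\hat x=\sigma\sum_{\mu<\lambda}(w_\mu-w_{\mu+1})M_\mu ,$$
with nonnegative coefficients. We show that every $M_\mu$ lies in the convex cone
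$$\{t\,\mathbf H(x^\star+e):\ t\ge0,\ \|e\|\le Cd^{-1/4}\}.\tag{13}$$
Then so does $\mathbb E\hat x$. As before we may assume $f(\mathbb E\hat x)\le L/2$. So $\mathbb E\hat x$ is within $O(d^{-1/4})$ of $\mathcal K_1$, and Jensen's inequality concludes.

Let $V$ be the $\mu$-th smallest of $\lambda-1$ independent copies of $Q$, and write $p_Q,p_V$ for the densities. We have $M_\mu=\lambda\,\mathbb E[G\psi(Q)]$ with $\psi(t)=\mathbb P(V>t)$. By (12), $M_\mu$ is a positive multiple of
$$\mathbf H\big(y-\mathbb E[\pi G]\big),\qquad \pi=\frac{p_V(Q)}{\mathbb E\,p_V(Q)} .$$
It suffices to prove that $\|\mathbb E[\pi G]\|\le Cd^{-1/4}\|y\|$.

*The weight $\pi$ is polynomially bounded.* Lemma 9 with $A=1$ gives $p_Q\le C/S$, and $p_V\le\lambda p_Q$ always holds. By the Gaussian Poincaré inequality,
$$\mathbb E(V-\mathbb EQ)^2\le\lambda\operatorname{Var}Q\le\lambda L^2S^2.$$
So half the mass of $V$ lies in an interval of length $C\sqrt\lambda S$. The Cauchy–Schwarz inequality then gives
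$$\mathbb E\,p_V(Q)=\int p_Vp_Q\ge\frac1\lambda\int p_V^2\ge\frac c{\lambda^{3/2}S}.$$
Thus $\pi\le C\lambda^{5/2}$. With $p=10k$, every random variable $F$ satisfies
$$\mathbb E[\pi|F|]\le(\mathbb E[\pi|F|^p])^{1/p}\le Cd^{1/4}\|F\|_{L^p}.\tag{14}$$

*The conditional mean is small.* For a unit vector $v$, identity (12) and Lemma 9 give
$$v\cdot m(Q)=\mathbb E\Big[\frac{(\mathbf Hv\cdot Y)(U+1)}{2Q}\,\Big|\,Q\Big].$$
If $\|y\|\ge1$, the numerator is $O(\|y\|S)$ in $L^{2p}$.

If $\|y\|<1$, we first condition on the pair $\{Y,-Y\}$, which determines $Q$. The density of $Y$ is proportional to $e^{-\|Y\|^2/2-y\cdot Y}$, and $U=\|Y\|^2-d+y\cdot Y$. So the numerator has conditional mean
$$(\mathbf Hv\cdot Y)\big[\,y\cdot Y-(\|Y\|^2-d+1)\tanh(y\cdot Y)\big].$$
Since $|\tanh t|\le|t|$, this is again $O(\|y\|S)$ in $L^{2p}$.

In both cases $\|v\cdot m(Q)\|_{L^p}\le C\|y\|/S\le C\|y\|/\sqrt d$. As $\pi$ is a function of $Q$, inequality (14) gives $|v\cdot\mathbb E[\pi G]|\le Cd^{-1/4}\|y\|$. This places $M_\mu$ in the cone (13). ∎

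**Remark 5 (How large is the gap?).** Let $\mathbf H$ have only the eigenvalues $1$ and $L$. Then $\mathrm{CG}_2=0$, while $\mathrm{CG}_1=\big(\frac{L-1}{L+1}\big)^2f(0)$ for the worst choice of $x^\star$. Weights that are quadratic in the normal score have vanishing regret once $\lambda\gg d^2$. Monotone weights keep a fixed fraction of the initial regret under every polynomial budget. In particular, the weights of [4, 5] are asymptotically optimal for $d\ll\lambda\ll d^2$, and in general they are no longer optimal for $\lambda\gg d^2$.

## 7 Conclusion

A single ranked Gaussian sample of size $\lambda\gg d^k$ determines $k$ derivatives of a path to the optimum, and weighted averages recover them. On quasi-analytic classes of strongly convex functions, this gives any fixed accuracy with a polynomial budget. On the other classes of Assumption 1, no one-shot algorithm can do so. On quadratics, weighted averaging matches conjugate gradient at one step per power of $d$, provided that the weights need not be monotone.

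### Further work

The constant $C_\varepsilon$ is not explicit, and our proofs make it very large. We ran no experiments, so the usefulness of degrees two and three at practical budgets remains to be tested. The two exponents in Theorem 2 match only up to a constant factor. The regret at the thresholds $\lambda\asymp d^k$ is open, as is the extension to noisy evaluations.

## References

[1] L. Meunier, I. Legheraba, Y. Chevaleyre, O. Teytaud. Asymptotic convergence rates for averaging strategies. FOGA 2021. arXiv:2108.04707.

[2] L. Meunier, Y. Chevaleyre, J. Rapin, C. W. Royer, O. Teytaud. On averaging the best samples in evolutionary computation. PPSN 2020. arXiv:2004.11685.

[3] L. Meunier, C. Doerr, J. Rapin, O. Teytaud. Variance reduction for better sampling in continuous domains. PPSN 2020. arXiv:2004.11687.

[4] D. V. Arnold. Optimal weighted recombination. FOGA 2005.

[5] Y. Akimoto, A. Auger, N. Hansen. Quality gain analysis of the weighted recombination evolution strategy on general convex quadratic functions. *Theoretical Computer Science*, 2020. arXiv:1608.04813.

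[6] S. Whitelam. Why can genetic algorithms work in high-dimensional search spaces? arXiv:2606.30619, 2026.

[7] A. Hinrichs, E. Novak, M. Ullrich, H. Woźniakowski. The curse of dimensionality for numerical integration of smooth functions II. *Journal of Complexity*, 2014. arXiv:1304.3372.

[8] J. Vybíral. Weak and quasi-polynomial tractability of approximation of infinitely differentiable functions. *Journal of Complexity*, 2014.

[9] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

[10] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

[11] I. Nourdin, G. Peccati. Cumulants on the Wiener space. *Journal of Functional Analysis*, 2010.

[12] E. A. Cornish, R. A. Fisher. Moments and cumulants in the specification of distributions. *Revue de l'Institut International de Statistique*, 1938.

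[13] K.-C. Li. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 1991.

[14] S. Osher, H. Heaton, S. Wu Fung. A Hamilton–Jacobi-based proximal operator. *PNAS*, 2023.

[15] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[16] N. S. Bakhvalov. On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Computational Mathematics and Mathematical Physics*, 1971.

[17] A. Greenbaum. *Iterative Methods for Solving Linear Systems*. SIAM, 1997.
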